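\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Nonlinear Matrix Deviation Inequality and the Johnson--Lindenstrauss Dimension for $\ell_p$-Norm, $2<p<\infty$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $2<p<\infty$ and $D>1$. We show that the least $m$ such that every $N$-point Euclidean set embeds into $\ell_p^m$ with distortion $D$ is of order $(\log N/\log\log N)^{p/2}$, and we determine the leading constant up to the factor $1-D^{-p}$. Linear maps need dimension of order $(\log N)^{p/2}$. Thus, in contrast with the case $p=2$, nonlinear maps beat all matrices by an unbounded factor. The embedding is obtained by correcting a random matrix. For every matrix with i.i.d.\ mean-zero sub-Gaussian entries and at least $\log N$ rows, we construct a nonlinear correction after which the term $(\log N)^{p/2}$ in the $\ell_p$ deviation inequality becomes $(\log N/\log\log N)^{p/2}$.
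\end{abstract}

\tableofcontents

\section{Introduction}
Deviation inequalities for random matrices are the standard source of low-dimensional embeddings \cite{JL,Sch,LMPV}. Sheu and Wang \cite{SW} proved such an inequality for the $\ell_p$-norm and matrices with i.i.d.\ sub-Gaussian entries, and deduced a Johnson--Lindenstrauss lemma from $\ell_2^n$ to $\ell_p^m$. For finite sets and $p>2$, the known estimate takes the following form. It follows from \cite[Corollary 1.4]{GSS} by a union bound; see \cite[Theorem 1.1]{PVZ} for the Gaussian case.

\begin{theorem}\label{linear}
Let $2<p<\infty$, and let $A\in\R^{m\times n}$ have i.i.d.\ mean-zero entries with $K=\|A_{1,1}\|_{\psi_2}<\infty$ and rows $A_1,\dots,A_m$. Let $T\subseteq\R^n$ have at most $N$ points, $N\ge2$. With probability at least $1-1/N$, for all $x,y\in T$,
\begin{equation}\label{lineareq}
\Bigl|\,\|A(x-y)\|_p^p-m\,\E|A_1(x-y)|^p\Bigr|\le C_pK^p\Bigl(\sqrt{m\log N}+(\log N)^{p/2}\Bigr)\|x-y\|_2^p .
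\end{equation}
\end{theorem}

A map $f:T\to\ell_p^m$ has \emph{distortion} at most $D$ if, after rescaling, $\|x-y\|_2\le\|f(x)-f(y)\|_p\le D\|x-y\|_2$ on $T$. Let $m_p(N,D)$ be the least $m$ for which every $N$-point Euclidean set admits such a map. For fixed $p>2$ and $D>1$, the Gaussian case of Theorem \ref{linear} gives $m_p(N,D)=O((\log N)^{p/2})$. This bound already follows from \cite{JL} and \cite{FLM}, and to our knowledge it has not been improved.

No linear map can improve it, by an argument of Bennett, Dor, Goodman, Johnson and Newman \cite{BDGJN} (see Remark \ref{linlower}). For $p=2$, nonlinear maps do not help either: Larsen and Nelson \cite{LN} proved that the Johnson--Lindenstrauss bound is optimal among all maps, and Jain \cite{Jain} attained the optimal dimension by a linear map in the full range of parameters. For $p>2$, Naor and Ren \cite{NR} recently used fine nets of the sphere to bound $m_p(N,D)$ from below by $(\log N)^{p/2}$ divided by a power of $\log\log N$. This leaves the question whether random matrices give the right order of $m_p(N,D)$.

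\paragraph{Main Results.}
We show that they do not, and we find the right order. Let $\xi$ be a standard Gaussian variable, and put
\[
\mu_p=\E|\xi|^p,\qquad k_N=\frac{2\log N}{\log\log N}.
\]
We measure the entries of $A$ by a number $\kappa$ such that $A_{1,1}$ is dominated by $\kappa\xi$ in the convex order (Definition \ref{dom}). One may take $\kappa=1$ for standard Gaussian entries and $\kappa=C\|A_{1,1}\|_{\psi_2}$ for arbitrary mean-zero sub-Gaussian entries.

\begin{theorem}\label{main}
Let $2<p<\infty$, $N\ge N_0(p)$ and $m\ge\log N$. Let $A\in\R^{m\times n}$ have i.i.d.\ $\kappa$-dominated entries, and let $T\subseteq\R^n$ have at most $N$ points. With probability at least $1-1/N$, there is a map $f:T\to\R^m$ such that, for all distinct $x,y\in T$,
\begin{align}
-C_p\sqrt{m\log N}&\le\frac{\|f(x)-f(y)\|_p^p-m\,\E|A_1(x-y)|^p}{\kappa^p\|x-y\|_2^p}\nonumber\\
&\le C_p\sqrt{m\log N}+(1+o(1))\,k_N^{p/2}\label{maineq}
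\end{align}
and
\begin{equation}\label{close}
\|f(x)-f(y)-A(x-y)\|_1\le\kappa\,(\log N)\,\|x-y\|_2 .
\end{equation}
Here $o(1)$ tends to $0$ as $N\to\infty$ at a rate that depends only on $p$.
\end{theorem}

For Gaussian entries $\E\|A(x-y)\|_1$ is of order $m\|x-y\|_2$, so (\ref{close}) says that $f$ is a small perturbation of $A$ when $m\gg\log N$. The last term of (\ref{maineq}) is sharp, including the constant $2$ in $k_N$, as part (b) below shows.

\begin{corollary}\label{JLp}
Fix $2<p<\infty$.
\begin{enumerate}[label=(\alph*)]
\item For every fixed $D>1$, as $N\to\infty$,
\[
\frac{1-o(1)}{\mu_pD^p}\Bigl(\frac{2\log N}{\log\log N}\Bigr)^{p/2}\le m_p(N,D)\le\frac{1+o(1)}{\mu_p(D^p-1)}\Bigl(\frac{2\log N}{\log\log N}\Bigr)^{p/2}.
\]
\item Suppose that $N\to\infty$, $m/\log N\to\infty$ and $m/k_N^{p/2}\to0$. Then the least distortion with which all $N$-point Euclidean sets embed into $\ell_p^m$ is
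\[
\frac{1+o(1)}{(\mu_pm)^{1/p}}\sqrt{\frac{2\log N}{\log\log N}} .
\]
\item For all $N\ge3$ and $0<\epsilon<1$,
\[
m_p(N,1+\epsilon)\le C_p\Bigl(\frac{\log N}{\epsilon^2}+\frac1\epsilon\Bigl(\frac{\log N}{\log\log N}\Bigr)^{p/2}\Bigr).
\]
\end{enumerate}
\end{corollary}

Naor and Ren \cite{NR} also studied the snowflake metrics $\|x-y\|_2^\theta$ and found a threshold at $p\theta=2$. Above this threshold we obtain the order of the dimension for finite sets.

\begin{corollary}\label{snow}
Fix $0<\theta<1$, $2/\theta<p<\infty$ and $D\ge D_0(p,\theta)$. The least $m$ such that $(T,\|x-y\|_2^\theta)$ embeds into $\ell_p^m$ with distortion $D$ for every $N$-point Euclidean set $T$ is of order $(\log N/\log\log N)^{p\theta/2}$.
\end{corollary}

\begin{remark}
The contribution of this paper is the upper bounds. Our lower bounds use the type of example in \cite{NR}, analyzed one coordinate at a time in order to keep the constant. We do not remove the factor $1-D^{-p}$ between the two sides of Corollary \ref{JLp}(a), and we do not claim that the dependence on $\epsilon$ in (c) is optimal. The map $f$ depends on $T$, and our $N_0(p)$ is very large.
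\end{remark}

\paragraph{Heuristics.}
The term $(\log N)^{p/2}$ in (\ref{lineareq}) comes from pairs for which a few coordinates of $A(x-y)$ are as large as $\sqrt{\log N}\,\|x-y\|_2$. We must lower these spikes for all pairs at once. There are three ingredients.

First, we approximate $x\mapsto A_ix$ on $T$, to any given precision, by a smooth function whose gradient at points of $T$ typically has length at most about $\sqrt{k_N}$ (Lemma \ref{single}). The entropy $\log N$ has to be shared among all scales, and we can afford to average over a range of scales of ratio nearly $\sqrt{\log N}$. This produces $k_N=\log N/\log\sqrt{\log N}$. The identity behind this step is the relation between entropy and mean-square error in a Gaussian channel \cite{GSV,Ver}, which also appears in stochastic localization \cite{Eld}. Related ideas in metric embeddings are the study of pairs stretched by a Gaussian projection in \cite{ARV} and the sharing of volume growth among scales in \cite{KLMN}.

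Second, we combine these approximations by nested truncations (Lemma \ref{bounded}). A bound on each coordinate would not suffice, since several coordinates could have spikes on the same pair. We therefore stop refining a coordinate wherever its next gradient would be too long, or correlated with the gradient of another coordinate. The resulting gradients are short and nearly orthogonal along every segment, so all the spikes of a pair together cost no more than one.

Third, random ultrametrics \cite{FRT} reduce the number of scales to a power of $\log N$ (Lemma \ref{glue}).

\section{Gaussian and Sub-Gaussian Random Variables}
We write $c,C$ for positive absolute constants and $c_p,C_p$ for positive constants that depend only on $p$. Their values may change between occurrences. From now on, $|x|$ denotes the Euclidean norm of a vector $x$. As usual, $\|X\|_{\psi_2}=\inf\{t>0:\E e^{X^2/t^2}\le2\}$.

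\begin{definition}\label{dom}
Let $\kappa>0$. An integrable random variable $X$ is \emph{$\kappa$-dominated} if $\E\varphi(X)\le\E\varphi(\kappa\xi)$ for every convex $\varphi:\R\to\R$.
\end{definition}

By Strassen's theorem \cite{Str}, this holds if and only if $X$ and $\xi$ can be coupled so that $X=\kappa\,\E[\xi\mid X]$. The next fact is standard.

\begin{lemma}
A mean-zero variable $X$ with $\|X\|_{\psi_2}\le K$ is $CK$-dominated.
\end{lemma}
\begin{proof}
By Jensen's inequality it suffices to treat $Z=X-X'$, where $X'$ is an independent copy of $X$. By symmetry it suffices to show $\E(Z-t)_+\le\E(\kappa\xi-t)_+$ for $t\ge0$. For $s\ge0$ we have $\Prob(Z>s)\le e^{-s^2/4K^2}$ and $\Prob(\xi>s)\ge ce^{-s^2}$. Hence, with $\kappa=2K/c$,
\[
\E(Z-t)_+\le2K\int_{t/2K}^\infty e^{-s^2}ds\le c\kappa\int_{t/\kappa}^\infty e^{-s^2}ds\le\E(\kappa\xi-t)_+ .\qedhere
\]
\end{proof}

We use three classical properties of Gaussian measure. For (a) and (b), see \cite{Pis}. Part (c) is the Gaussian isoperimetric inequality \cite{Bor,ST} applied to the sublevel sets of $F$.

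\begin{proposition}\label{gauss}
Let $g$ be a standard Gaussian vector in $\R^n$, and let $F:\R^n\to\R$ be $b$-Lipschitz.
\begin{enumerate}[label=(\alph*)]
\item $\E e^{s(F(g)-\E F(g))}\le e^{s^2b^2/2}$ for all $s\in\R$.
\item $\|F(g)-\E F(g)\|_{L^q}\le C\sqrt q\,\bigl\|\,|\nabla F(g)|\,\bigr\|_{L^q}$ for all $q\ge2$.
\item $F(g)$ has the law of $\psi(\xi)$ for some $b$-Lipschitz $\psi:\R\to\R$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{large}
Let $Y_1,\dots,Y_m\ge0$ be independent, with $\Prob(Y_i>t)\le Me^{-2t^2/s^2}$ for all $t\ge0$. If $B>0$ satisfies $e^{B^2/s^2}\ge2Mm$, then for all $u\ge0$,
\[
\Prob\Bigl(\sum_{i:\,Y_i>B}Y_i^2>s^2(1+u)\Bigr)\le e^{-u}.
\]
\end{lemma}
\begin{proof}
Integrating the tail gives $\E\exp(s^{-2}Y_i^2\mathbf 1_{\{Y_i>B\}})\le1+2Me^{-B^2/s^2}\le1+1/m$. Multiply over $i$ and apply Markov's inequality.
\end{proof}

\section{Proofs}
\subsection{Proof of Theorem \ref{main}}
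By scaling we assume $\kappa=1$. Coupling the entries independently, we obtain standard Gaussian vectors $G_i\in\R^n$ such that the pairs $(A_i,G_i)$ are i.i.d.\ and
\begin{equation}\label{coupling}
A_i=\E[G_i\mid A_i].
\end{equation}
Write $k=k_N$, and set
\begin{gather*}
L=\log N,\qquad\lambda=\log L,\qquad Q=e^{\sqrt\lambda},\qquad\tau=\frac{\sqrt L}{Q^5},\qquad\Delta=\frac{\sqrt L}{Q^{10}},\\
\Lambda_0=\Bigl(1+\frac1\lambda\Bigr)\sqrt{\frac L{\log\Delta}},\qquad\Lambda=\Lambda_0+\frac{2\sqrt L}Q .
\end{gather*}
Throughout, $N$ is large in terms of $p$. We record three facts.

\begin{enumerate}[label=(\alph*)]
\item Every fixed positive power of $Q$ grows faster than all powers of $\lambda$ and more slowly than all positive powers of $L$. Since $\log\Delta=\lambda/2-10\sqrt\lambda$,
\begin{equation}\label{Lambda}
\Lambda=(1+o(1))\sqrt k=o(\sqrt L).
\end{equation}
\item If $m>L^{p-1}$, then $L^{p/2}\le\sqrt{mL}$, and $f=A$ works by Theorem \ref{linear}. So we assume $L\le m\le L^{p-1}$.
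\item Let $\chi(t)=\min\{|t|,\lambda^2\}^p$, and let $u$ be a unit vector. With probability at least $1-2N^{-20}$,
\begin{equation}\label{bulk}
-C_p\sqrt{mL}\le\sum_{i=1}^m\chi(A_iu)-m\,\E|A_1u|^p\le C_p\sqrt{mL}+C\lambda^{2p}L .
\end{equation}
Indeed, (\ref{coupling}) and Jensen's inequality give $\E|A_1u|^{2p}\le\mu_{2p}$ and $\Prob(|A_1u|>t)\le2e^{-t^2/2}$. Hence $0\le\E|A_1u|^p-\E\chi(A_1u)\le1/m$. The upper bound in (\ref{bulk}) is now Bernstein's inequality. The lower bound follows from the estimate $\Prob(\sum_i(X_i-\E X_i)\le-t)\le\exp(-t^2/(2\sum_i\E X_i^2))$ for independent $X_i\ge0$.
\end{enumerate}

\subsubsection{Case 1: A Single Scale}
\begin{lemma}\label{single}
Let $T\subseteq\R^n$ have between $2$ and $N$ points, and let $r>0$. There is a Lipschitz $C^1$ function $a_r:\R^n\times\R^n\to\R$, $(x,g)\mapsto a_r(x,g)$, which is odd in $g$ and has the following properties.
\begin{enumerate}[label=(\roman*)]
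\item The gradient $\nabla_xa_r(x,g)$ is $2\lambda$-Lipschitz in $g$ and $(4\lambda\Delta\sqrt L/r)$-Lipschitz in $x$.
\item If $x\in T$ and $g$ is standard Gaussian, then $\E|\nabla_xa_r(x,g)|\le\Lambda_0$.
\item If $x\in T$, $g$ is standard Gaussian and $2\le q\le L$, then $\|a_r(x,g)-\ip gx\|_{L^q}\le C\sqrt q\,r$.
\end{enumerate}
\end{lemma}
\begin{proof}
Put $\eta=1/\lambda$. For a probability measure $\nu$ on $T$, let $\bar\nu$ be its barycenter and let $\mathrm{Ent}(\nu)=-\sum_y\nu(y)\log\nu(y)\in[0,L]$.

\paragraph{Step 1.} We construct a family of functions indexed by $\sigma>0$. For $v\in\R^n$, let
\begin{equation}\label{Psi}
\Psi_\sigma(v)=\max_\nu\Bigl\{\ip v{\bar\nu}+\sigma\,\mathrm{Ent}(\nu)-\frac1{2\sigma}\sum_{y\in T}\nu(y)|y|^2-\frac\eta{2\sigma}|\bar\nu|^2\Bigr\}.
\end{equation}
The last term is a Moreau--Yosida regularization. The objective is strictly concave in $\nu$, so the maximizer $\nu_v$ is unique and continuous in $(v,\sigma)$, and $\nabla\Psi_\sigma(v)=\bar\nu_v$. Because of the last term, the objective at any $\nu$ is below its maximum by at least $\frac\eta{2\sigma}|\bar\nu-\bar\nu_v|^2$. Adding this inequality for $(v,\nu_{v'})$ and for $(v',\nu_v)$ gives
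\[
\frac\eta\sigma|\bar\nu_v-\bar\nu_{v'}|^2\le\ip{v-v'}{\bar\nu_v-\bar\nu_{v'}}.
\]
Thus $\nabla\Psi_\sigma$ is $(\sigma/\eta)$-Lipschitz. Define
\begin{align*}
b_\sigma(x,g)&=\frac12\Bigl[\Psi_\sigma\Bigl(\frac{1+\eta}\sigma x+g\Bigr)-\Psi_\sigma\Bigl(\frac{1+\eta}\sigma x-g\Bigr)\Bigr],\\
W_\sigma(x,g)&=\frac1\sigma\Bigl[\nabla\Psi_\sigma\Bigl(\frac{1+\eta}\sigma x+g\Bigr)-x\Bigr].
\end{align*}
Then $b_\sigma$ is odd in $g$, and
\begin{align}
\nabla_xb_\sigma(x,g)&=\frac{1+\eta}2\bigl[W_\sigma(x,g)-W_\sigma(x,-g)\bigr],\label{gradx}\\
\nabla_g\bigl(b_\sigma(x,g)-\ip gx\bigr)&=\frac\sigma2\bigl[W_\sigma(x,g)+W_\sigma(x,-g)\bigr].\label{gradg}
\end{align}
The Lipschitz constant of $\nabla_xb_\sigma$ is at most $(1+\eta)/\eta\le2\lambda$ in $g$, and at most $(1+\eta)^2/(\eta\sigma)\le4\lambda/\sigma$ in $x$.

\paragraph{Step 2.} Fix $x\in T$, and let $g$ be standard Gaussian. We prove
\begin{equation}\label{budget}
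\int_0^\infty\E|W_\sigma(x,g)|^2\,\frac{d\sigma}\sigma\le L,\qquad\bigl\|\,|W_\sigma(x,g)|\,\bigr\|_{L^q}\le C\sqrt L\quad(2\le q\le L).
\end{equation}
Put $v_y=(y-x)/\sigma$. At $v=(1+\eta)x/\sigma+g$, the objective in (\ref{Psi}) divided by $\sigma$ equals, up to a term independent of $\nu$,
\[
\Phi(\nu)-\frac\eta2\Bigl|\sum_y\nu(y)v_y\Bigr|^2,\qquad\text{where}\quad\Phi(\nu)=\sum_y\nu(y)\Bigl(\ip g{v_y}-\frac{|v_y|^2}2\Bigr)+\mathrm{Ent}(\nu).
\]
The maximizer of $\Phi$ is the Gibbs measure $\pi(y)\propto\exp(\ip g{v_y}-|v_y|^2/2)$. The subtracted penalty cannot be larger at $\nu_v$ than at $\pi$, since otherwise $\pi$ would beat $\nu_v$. Hence
\begin{equation}\label{penalty}
|W_\sigma(x,g)|\le|\bar\pi-x|/\sigma .
\end{equation}
With $s=1/\sigma$, consider
\[
\varphi(s)=\E\log\sum_{y\in T}\exp\Bigl(s\ip g{y-x}-\frac{s^2}2|y-x|^2\Bigr).
\]
We have $\varphi(0)\le L$, and $\varphi\ge0$ because of the term $y=x$. Gaussian integration by parts gives
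\[
\E\ip g{\bar\pi-x}=s\,\E\Bigl[\sum_y\pi(y)|y-x|^2-|\bar\pi-x|^2\Bigr],
\]
so $\varphi'(s)=-s\,\E|\bar\pi-x|^2$. Integrating over $s$ and using (\ref{penalty}) proves the first bound in (\ref{budget}).

For the second, let $Z=\max_{y\ne x}|\ip g{v_y}|/|v_y|$ and $t^2=\sum_y\pi(y)|v_y|^2$. Then $0=\Phi(\delta_x)\le\Phi(\pi)\le Zt-t^2/2+L$. Hence $|W_\sigma(x,g)|\le t\le2Z+\sqrt{2L}$. Finally, $\|Z\|_{L^q}\le(N\,\E|\xi|^L)^{1/L}\le C\sqrt L$.

\paragraph{Step 3.} We average over $\sigma$. Let
\[
a_r(x,g)=\frac1{\log\Delta}\int_{r/(\Delta\sqrt L)}^{r/\sqrt L}b_\sigma(x,g)\,\frac{d\sigma}\sigma .
\]
Property (i) follows from Step 1. Property (ii) follows from (\ref{gradx}), the Cauchy--Schwarz inequality and the first bound in (\ref{budget}). The function $b_\sigma(x,g)-\ip gx$ is odd in $g$, so it has mean zero. By Proposition \ref{gauss}(b), (\ref{gradg}) and (\ref{budget}), its $L^q$-norm is at most $C\sigma\sqrt{qL}$. This gives (iii).
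\end{proof}

\subsubsection{Case 2: Sets of Bounded Aspect Ratio}
The aspect ratio of a finite set is its diameter divided by its least nonzero distance.

\begin{lemma}\label{bounded}
There is a number $\Theta=C_p\sqrt{mL}+(1+o(1))k^{p/2}$, depending only on $p,m,N$, with the following property. Let $T\subseteq\R^n$ have between $2$ and $N$ points and aspect ratio at most $\exp(L^{p+1})$. With probability at least $1-N^{-10}$, there is $f:T\to\R^m$ such that, for all $x,y\in T$,
\begin{align}
\|f(x)-f(y)\|_p^p&\le m\,\E|A_1(x-y)|^p+\Theta|x-y|^p,\label{up}\\
\|f(x)-f(y)-A(x-y)\|_1&\le\frac{C\lambda L}Q|x-y| .\label{l1}
\end{align}
\end{lemma}
\begin{proof}
Let $J=\lceil2L^{p+1}\rceil$ and $r_j=e^{-j}\operatorname{diam}(T)$. Then $Qr_J$ is smaller than every nonzero distance in $T$, and $\log(mJ)\le C_p\lambda$. Fix $x_0\in T$. For $z\in\R^n$ and $i\le m$, put
\[
a_i^0(z)=A_ix_0,\qquad a_i^j(z)=\E[a_{r_j}(z,G_i)\mid A_i]\quad(1\le j\le J),\qquad V_i^j=\nabla a_i^j ,
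\]
using a regular conditional distribution. These functions depend only on the row $A_i$. We have $V_i^0=0$, and $V_i^j$ is $(4\lambda\Delta\sqrt L/r_j)$-Lipschitz.

Conditional expectation does not increase moments or exponential moments. So Lemma \ref{single} and Proposition \ref{gauss}(a) give, for distinct $x,y\in T$, a unit vector $u$, $0\le j\le J$ and $t\ge0$,
\begin{align}
\Prob\bigl(|V_i^j(x)|>\Lambda_0+t\bigr)&\le e^{-t^2/8\lambda^2},\label{t1}\\
\Prob\bigl(|\ip{V_i^j(x)}u|>t\bigr)&\le2e^{-t^2/8\lambda^2},\label{t2}\\
\Prob\bigl(|a_i^j(x)-a_i^j(y)|>t|x-y|\bigr)&\le2e^{-t^2/8\lambda^2},\label{t3}\\
\Prob\bigl(|a_i^j(x)-A_ix|>Qr_j\bigr)&\le e^{-cQ^2}.\label{t4}
\end{align}
In (\ref{t2}) and (\ref{t3}) the means vanish because $a_r$ is odd in $g$. For (\ref{t4}), use (\ref{coupling}) and Markov's inequality with $q$ a small multiple of $Q^2$. When $j=0$, the moment bound needed for this follows from $|x-x_0|\le r_0$.

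\paragraph{Step 1.} We define $f$. For $1\le j\le J$, let $B_i^j$ be the set of $z\in\R^n$ at which one of the following holds:
\begin{itemize}
\item $|V_i^j(z)|>\Lambda$;
\item there are $i'\ne i$ and $j'\le j$ with $|V_{i'}^{j'}(z)|\le\Lambda$ and $|\ip{V_i^j(z)}{V_{i'}^{j'}(z)}|>L/Q^3$.
\end{itemize}
Put $B_i^0=B_i^{J+1}=\emptyset$. For $0\le j\le J$, define the $\tau$-Lipschitz function
\[
\beta_i^j(z)=\min\bigl\{Qr_j,\ \tau\operatorname{dist}(z,B_i^{j+1})\bigr\},
\]
where $\operatorname{dist}(z,\emptyset)=\infty$. Let $P_{i,z}^j$ be the nearest-point projection of $\R$ onto the interval $[a_i^j(z)-\beta_i^j(z),\,a_i^j(z)+\beta_i^j(z)]$. Define
\[
f_i(z)=P_{i,z}^0\circ\dots\circ P_{i,z}^J(A_iz),\qquad\tilde f_i(z)=P_{i,z}^0\circ\dots\circ P_{i,z}^{J-1}\bigl(a_i^J(z)\bigr).
\]
Since projections are contractions, $|f_i-\tilde f_i|\le Qr_J$ everywhere.

\paragraph{Step 2.} We prove a deterministic bound on small sets of coordinates: for all $S\subseteq\{1,\dots,m\}$ and $x,y\in T$,
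\begin{equation}\label{sparse}
\Bigl(\sum_{i\in S}|f_i(x)-f_i(y)|^2\Bigr)^{1/2}\le\Bigl[\Bigl(\Lambda^2+\frac{|S|L}{Q^3}\Bigr)^{1/2}+(\tau+2)\sqrt{|S|}\Bigr]|x-y| .
\end{equation}
First we claim that, for every $z\in\R^n$ and every $i$, there are $0\le j\le J$ and $\varsigma\in\{-1,0,1\}$ with
\begin{equation}\label{branch}
\tilde f_i(z)=a_i^j(z)+\varsigma\beta_i^j(z)\qquad\text{and}\qquad z\notin B_i^j .
\end{equation}
Let $j^*\le J$ be the largest index with $z\notin B_i^0\cup\dots\cup B_i^{j^*}$. If $j^*<J$, then $\beta_i^{j^*}(z)=0$, so $P_{i,z}^{j^*}$ is the constant map with value $a_i^{j^*}(z)$. Hence, whether or not $j^*<J$,
\[
\tilde f_i(z)=P_{i,z}^0\circ\dots\circ P_{i,z}^{j^*-1}\bigl(a_i^{j^*}(z)\bigr).
\]
Each projection returns either its argument or an endpoint of its interval. This proves (\ref{branch}).

Now let $x\ne y$ and $u=(y-x)/|y-x|$. The function $\tilde f_i$ and the finitely many functions $a_i^j+\varsigma\beta_i^j$ are Lipschitz on the segment $[x,y]$. Two Lipschitz functions of one variable have the same derivative almost everywhere on the set where they agree. So, at almost every $z\in[x,y]$, there are indices $j_1,\dots,j_m$ with
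\[
z\notin B_i^{j_i},\qquad|\partial_u\tilde f_i(z)-\ip{v_i}u|\le\tau,\qquad\text{where }v_i=V_i^{j_i}(z).
\]
The first condition gives $|v_i|\le\Lambda$ for all $i$. Given $i\ne i'$, we may assume $j_{i'}\le j_i$, and then the same condition gives $|\ip{v_i}{v_{i'}}|\le L/Q^3$. Both bounds are trivial when $j_i=0$. Therefore the Gram matrix of $(v_i)_{i\in S}$ has norm at most $\Lambda^2+|S|L/Q^3$, and this number bounds $\sum_{i\in S}\ip{v_i}u^2$. Integrating along the segment and using $|f_i-\tilde f_i|\le Qr_J\le|x-y|$ gives (\ref{sparse}).

\paragraph{Step 3.} We show that, at a point $x\in T$, few of the intervals are shortened. Let $E_x'$ be the set of $i$ such that $|V_i^j(x)|>\Lambda_0+\sqrt L/Q$ for some $j$. Form a graph on $\{1,\dots,m\}$ by joining $i\ne i'$ if, for some $j,j'$,
\[
|V_i^j(x)|\le\sqrt L,\qquad|V_{i'}^{j'}(x)|\le\sqrt L,\qquad|\ip{V_i^j(x)}{V_{i'}^{j'}(x)}|>\frac L{2Q^3}.
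\]
Let $E_x''$ be its set of non-isolated vertices, and let $E_x=E_x'\cup E_x''$. We claim that
\begin{equation}\label{full}
\beta_i^j(x)=Qr_j\qquad\text{for all }i\notin E_x\text{ and }0\le j\le J.
\end{equation}
This is clear for $j=J$. Let $j<J$ and $|z-x|\le Qr_j/\tau$. For all $i'$ and all $j'\le j+1$,
\[
|V_{i'}^{j'}(z)-V_{i'}^{j'}(x)|\le\frac{4\lambda\Delta\sqrt L}{r_{j+1}}\cdot\frac{Qr_j}\tau=\frac{4e\lambda\sqrt L}{Q^4}=:\omega .
\]
As $i\notin E_x'$, we get $|V_i^{j+1}(z)|\le\Lambda$. Suppose that $i'\ne i$, $j'\le j+1$ and $|V_{i'}^{j'}(z)|\le\Lambda$. Then $|V_{i'}^{j'}(x)|\le\Lambda+\omega\le\sqrt L$ by (\ref{Lambda}). As $i$ is isolated,
\[
|\ip{V_i^{j+1}(z)}{V_{i'}^{j'}(z)}|\le\frac L{2Q^3}+2\omega\sqrt L\le\frac L{Q^3}.
\]
Thus $z\notin B_i^{j+1}$, which proves (\ref{full}).

To bound $|E_x|$, let $h=\lceil20Q^7\rceil$. By (\ref{t1}) and the independence of the rows,
\[
\Prob(|E_x'|\ge h)\le\bigl(mJe^{-L/(8\lambda^2Q^2)}\bigr)^h\le e^{-hL/Q^7}\le N^{-20}.
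\]
Suppose that $|E_x''|\ge2h$. Properly two-colour a spanning tree of each nontrivial component, and take $h$ vertices of the more frequent colour. This gives a set $I$ of size $h$ in which every vertex has a neighbour outside $I$.

For a fixed $I$, condition on the rows outside $I$. The events that $i$ has a neighbour outside $I$, for $i\in I$, are then independent. By (\ref{t2}), each has probability at most $2mJ^2e^{-L/(32\lambda^2Q^6)}$. A union bound over $I$ gives
\[
\Prob(|E_x''|\ge2h)\le\bigl(2m^2J^2e^{-L/(32\lambda^2Q^6)}\bigr)^h\le e^{-hL/Q^7}\le N^{-20}.
\]
Finally, let $F_x$ be the set of $i$ such that $|a_i^j(x)-A_ix|>Qr_j$ for some $j$. By (\ref{t4}), $\Prob(|F_x|\ge s)\le(m(J+1)e^{-cQ^2})^s\le e^{-cQ^2s/2}$ for every integer $s\ge1$. So, with probability at least $1-3N^{-19}$,
\begin{equation}\label{counts}
|E_x|\le Q^8\quad\text{and}\quad|F_x|\le CL/Q^2\qquad\text{for all }x\in T.
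\end{equation}
If $i\notin E_x\cup F_x$, then $A_ix$ lies in all of the intervals at $x$, so $f_i(x)=A_ix$.

\paragraph{Step 4.} We estimate the increments. For distinct $x,y\in T$, put
\[
u=\frac{x-y}{|x-y|},\qquad w=\frac{f(x)-f(y)}{|x-y|},\qquad Y_i=\max\Bigl\{|A_iu|,\ \max_j\frac{|a_i^j(x)-a_i^j(y)|}{|x-y|}\Bigr\}.
\]
By (\ref{t3}), Lemma \ref{large} applies with $s=4\lambda$, $M=2(J+1)$ and $B=\lambda^2$. So, with probability at least $1-N^{-20}$,
\begin{equation}\label{Ysum}
\sum_{i:\,Y_i>\lambda^2}Y_i^2\le C\lambda^2L .
\end{equation}
We work on the event that (\ref{counts}) holds and that (\ref{bulk}) and (\ref{Ysum}) hold for all pairs. Its probability is at least $1-N^{-10}$.

Fix a pair, and let $E=E_x\cup E_y$ and $F=F_x\cup F_y$. The projection of $t$ onto $[\alpha,\alpha']$ is $\min\{\max\{t,\alpha\},\alpha'\}$, which is $1$-Lipschitz in $(t,\alpha,\alpha')$ for the maximum norm. By (\ref{full}), $\beta_i^j(x)=\beta_i^j(y)$ when $i\notin E$. Therefore
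\begin{equation}\label{wbound}
|w_i|\le Y_i+\tau\mathbf 1_E(i)\quad\text{for all }i,\qquad w_i=A_iu\quad\text{for }i\notin E\cup F.
\end{equation}
Let $R=E\cup F\cup\{i:Y_i>\lambda^2\}$. By (\ref{counts}), we have $|E\cup F|\le CL/Q^2$ and $\tau^2|E|\le2L/Q^2$. Together with (\ref{Ysum}) and (\ref{wbound}), this gives
\begin{equation}\label{Rsum}
\sum_{i\in R}Y_i^2\le C\lambda^2L,\qquad\sum_{i\in R}w_i^2\le C\lambda^2L .
\end{equation}
The vector $w-Au$ is supported on $E\cup F$, so (\ref{l1}) follows from (\ref{Rsum}) and the Cauchy--Schwarz inequality.

To prove (\ref{up}), let $S=\{i:Y_i>\sqrt L/Q\}$. Then $S\subseteq R$ and $|S|\le C\lambda^2Q^2$. We split $\|w\|_p^p$ into three sums. By (\ref{sparse}) and (\ref{Lambda}),
\[
\sum_{i\in S}|w_i|^p\le\Bigl(\sum_{i\in S}w_i^2\Bigr)^{p/2}\le(1+o(1))k^{p/2}.
\]
By (\ref{wbound}) and (\ref{Rsum}), and because $p>2$,
\[
\sum_{i\in R\setminus S}|w_i|^p\le\Bigl(\frac{2\sqrt L}Q\Bigr)^{p-2}C\lambda^2L=o(k^{p/2}).
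\]
For $i\notin R$ we have $|w_i|^p=\chi(A_iu)$. So (\ref{bulk}) gives
\[
\sum_{i\notin R}|w_i|^p\le m\,\E|A_1u|^p+C_p\sqrt{mL}+o(k^{p/2}).
\]
Adding the three bounds proves (\ref{up}).
\end{proof}

\subsubsection{Case 3: General Finite Sets}
We use the theorem of Fakcharoenphol, Rao and Talwar \cite{FRT}: every metric space $(T,d)$ with at most $N$ points carries a random ultrametric $\rho$ such that $\rho\ge d$ and $\E\rho(x,y)\le C(\log N)\,d(x,y)$ for all $x,y\in T$.

\begin{lemma}\label{glue}
Let $T\subseteq\R^n$ have at most $N$ points, and let $H\ge1$ be an integer. There is a family $\mathcal F$ of at most $N^3$ subsets of $T$, each a singleton or of aspect ratio at most $8e^H$, with the following property.

To every collection of maps $f_S:S\to\R^m$, $S\in\mathcal F$, one can associate a map $f:T\to\R^m$. Let $\phi:T\to\R^m$ be any map, $\|\cdot\|$ any norm on $\R^m$, and $\|\cdot\|_*\le M|\cdot|$ any norm on $\R^n$. If
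\[
\|(f_S-\phi)(x)-(f_S-\phi)(y)\|\le\|x-y\|_*\qquad\text{for all }S\in\mathcal F\text{ and }x,y\in S,
\]
then
\[
\|(f-\phi)(x)-(f-\phi)(y)\|\le\|x-y\|_*+\frac{CML}H|x-y|\qquad\text{for all }x,y\in T.
\]
\end{lemma}
\begin{proof}
Choose maximal $e^{-j}$-separated sets $T_j\subseteq T$, $j\in\mathbb Z$, with $T_j\subseteq T_{j+1}$. For all sufficiently negative $j$, the set $T_j$ is one fixed point $x_0$. Let $\mathcal F$ consist of the sets
\[
S(j,c)=\{z\in T_{j+H}:|z-c|\le4e^{-j}\},\qquad j\in\mathbb Z,\ c\in T_j .
\]
They have the required aspect ratio. There are at most $N$ distinct sets $T_j$ and at most $N^2$ distinct balls in $T$, so $|\mathcal F|\le N^3$.

Take the random ultrametric $\rho$. The classes of the equivalence relation $\rho(x,y)\le e^{-j}$ have Euclidean diameter at most $e^{-j}$. So there is a map $c_j:T\to T_j$, constant on each class, with $|c_j(x)-x|\le2e^{-j}$. Let $U$ be uniform on $\{0,\dots,H-1\}$ and independent of $\rho$. Define
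\[
F(x)=\sum_{j\in U+H\mathbb Z}\Bigl[f_{S(j,c_j(x))}\bigl(c_{j+H}(x)\bigr)-f_{S(j,c_j(x))}\bigl(c_j(x)\bigr)\Bigr],\qquad f=\E_{\rho,U}F.
\]
Both arguments belong to $S(j,c_j(x))$, and the terms vanish outside a finite deterministic range of $j$. Replacing every $f_S$ by $f_S-\phi$ replaces $F$ by $F-\phi+\phi(x_0)$, since the sum telescopes. We may therefore assume $\phi=0$.

Given $x\ne y$, let $j$ be the largest element of $U+H\mathbb Z$ with $e^{-j}\ge\rho(x,y)$, and put $r=e^{-j-H}$. In $F(x)-F(y)$, the terms of index less than $j$ cancel. Since $c_j(x)=c_j(y)$, the terms of index $j$ contribute at most
\[
\|c_{j+H}(x)-c_{j+H}(y)\|_*\le\|x-y\|_*+4Mr.
\]
The remaining terms contribute at most $2\sum_{l\ge j+H}4Me^{-l}\le16Mr$. Given $\rho$, the number $r$ is uniform among the $H$ largest integer powers of $e$ that are smaller than $\rho(x,y)$. Hence $\E r\le2\,\E\rho(x,y)/H\le CL|x-y|/H$. Jensen's inequality completes the proof.
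\end{proof}

We now finish the proof of Theorem \ref{main}. Take $H=\lceil L^p\rceil$, so that $8e^H\le\exp(L^{p+1})$. The family $\mathcal F$ does not depend on $A$. With probability at least $1-1/N$, Lemma \ref{bounded} supplies a map $f_S$ for every $S\in\mathcal F$ with at least two points, and (\ref{bulk}) holds for every $u=(x-y)/|x-y|$ with $x\ne y$ in $T$. On singletons take $f_S=A$. Let $f$ be the map given by Lemma \ref{glue}.

First apply that lemma with $\phi=0$, the $\ell_p$-norm on $\R^m$, and
\[
\|v\|_*=\bigl(m\,\E|A_1v|^p+\Theta|v|^p\bigr)^{1/p},\qquad M^p=\mu_pm+\Theta\le C_pL^{p-1}.
\]
Taking $p$th powers gives
\[
\|f(x)-f(y)\|_p^p\le\|x-y\|_*^p+\frac{C_pM^pL}H|x-y|^p\le\|x-y\|_*^p+C_p|x-y|^p,
\]
which is the upper bound in (\ref{maineq}).

Next apply it with $\phi=A$ and the $\ell_1$-norm. By (\ref{l1}), the vector $w=(f(x)-f(y))/|x-y|$ satisfies $\|w-Au\|_1\le C\lambda L/Q$. This implies (\ref{close}). The function $\chi$ is $p\lambda^{2p-2}$-Lipschitz, so (\ref{bulk}) and $m\ge L$ give
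\[
\|w\|_p^p\ge\sum_i\chi(w_i)\ge\sum_i\chi(A_iu)-\frac{Cp\lambda^{2p-1}L}Q\ge m\,\E|A_1u|^p-C_p\sqrt{mL}.
\]
This is the lower bound in (\ref{maineq}). \qed

\subsection{Proof of Corollary \ref{JLp}}
\paragraph{Upper bounds.} Apply Theorem \ref{main} to a standard Gaussian matrix, for which $\kappa=1$ and $\E|A_1v|^p=\mu_p|v|^p$. If $m$ is at least a large multiple of $\log N$, we obtain an embedding whose distortion $D'$ satisfies
\begin{equation}\label{dist}
(D')^p\le\frac{\mu_pm+C_p\sqrt{m\log N}+(1+o(1))k_N^{p/2}}{\mu_pm-C_p\sqrt{m\log N}} .
\end{equation}
This gives the upper bound in (b). It also gives (c), where for $N<N_0(p)$ we apply it with $N_0(p)$ in place of $N$.

For (a), fix $\delta>0$ and take $m=\lceil(1+\delta)k_N^{p/2}/(\mu_p(D^p-1))\rceil$. Then $m/\log N\to\infty$, and the right side of (\ref{dist}) tends to $1+(D^p-1)/(1+\delta)<D^p$.

\paragraph{Lower bounds.} It suffices to find a set $T$ of at most $N$ points such that every embedding of $T$ into $\ell_p^m$ with distortion $D$ satisfies
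\begin{equation}\label{lower}
\mu_pmD^p\ge(1-o(1))k_N^{p/2},
\end{equation}
where $o(1)$ does not depend on $m$ or $D$.

Let $d$ be the largest integer with $(5\sqrt d\log d)^d\le N$. Then $d=(1+o(1))k_N$. Let $B\subseteq\R^d$ be the ball of radius $2\sqrt d$ about the origin, let $\delta=1/\log d$, and let $T$ be a maximal $\delta$-separated subset of $B$. A volume comparison gives $|T|\le N$.

Suppose that $|x-y|\le\|f(x)-f(y)\|_p\le D|x-y|$ on $T$. Each coordinate $f_i$ is $D$-Lipschitz, so it extends to a $D$-Lipschitz function on $\R^d$. Let $P$ be the nearest-point projection onto $B$, and let $X,Y$ be independent standard Gaussian vectors in $\R^d$. Let $\hat X,\hat Y$ be nearest points of $T$ to $PX,PY$. Proposition \ref{gauss}(c), applied to $f_i\circ P$, gives
\[
\|f_i(\hat X)-f_i(\hat Y)\|_{L^p}\le\|f_i(PX)-f_i(PY)\|_{L^p}+2D\delta\le D\bigl(\sqrt2\,\mu_p^{1/p}+2\delta\bigr).
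\]
By the law of large numbers, $|\hat X-\hat Y|/\sqrt{2d}\to1$ in probability. Hence
\begin{equation}\label{compare}
(1-o(1))(2d)^{p/2}\le\E\|f(\hat X)-f(\hat Y)\|_p^p\le mD^p\bigl(\sqrt2\,\mu_p^{1/p}+2\delta\bigr)^p,
\end{equation}
which proves (\ref{lower}). \qed

\begin{remark}\label{linlower}
For comparison, we recall why linear maps need $m\ge c_pD^{-p}(\log N)^{p/2}$, following \cite{BDGJN}. Let $T\subseteq\R^d$ consist of $0$, the points of $d^{-1/2}\{-1,1\}^d$, and a $1/2$-net of the unit sphere, with $|T|\le8^d$. A noncontracting linear map of distortion $D$ on $T$ has $\ell_2^d\to\ell_p^m$ norm at most $2D$, so each of its rows has length at most $2D$. Averaging over the sign vectors and applying Khintchine's inequality gives $1\le C_pmD^pd^{-p/2}$.
\end{remark}

\subsection{Proof of Corollary \ref{snow}}
For the upper bound we use the standard device of snowflaking each coordinate. By Assouad's theorem \cite{Ass}, there are $b=b(\theta)$ and $\varphi:\R\to\ell_p^b$ such that $\|\varphi(s)-\varphi(t)\|_p$ is comparable to $|s-t|^\theta$, with constants depending only on $p$ and $\theta$. Since $p\theta>2$, Corollary \ref{JLp} gives $f:T\to\ell_{p\theta}^m$ with distortion $2$ and $m=O(k_N^{p\theta/2})$. The map $x\mapsto(\varphi(f_i(x)))_{i\le m}$ embeds the snowflake into $\ell_p^{bm}$ with distortion bounded in terms of $p$ and $\theta$.

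For the lower bound, use the set $T$ and the variables $\hat X,\hat Y$ from (\ref{compare}). Each coordinate of a noncontracting embedding of the snowflake is $\theta$-H\"older with constant $D$, and it extends to $\R^d$ with the same constant. By Gaussian isoperimetry, $f_i(PX)$ differs from its median by more than $Dt^\theta$ with probability at most $2e^{-t^2/2}$. Thus $\E|f_i(\hat X)-f_i(\hat Y)|^p\le C_pD^p$. Summing over $i$ gives $(1-o(1))(2d)^{p\theta/2}\le C_pmD^p$. \qed

\end{document}
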